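# Entropy Numbers for Linear Programming Machines via Integer Least Squares

Claude

*Autonomous unpublished manuscript*

Smola, Elisseeff, Schölkopf and Williamson bounded the entropy numbers of vector valued convex combinations of kernels in terms of a diagonal scaling operator. The hard part of their theorem is the Maurey–Carl inequality, which they quote. We give a short proof of the theorem that includes this inequality. It consists of minimizing a penalized squared distance over the integer lattice and summing a geometric series.

The argument treats all sample sizes and cover sizes at once, with explicit constants. We also correct one of the theorem's three inequalities. As printed, it holds for scalar outputs and fails for two outputs. It holds in every output dimension after multiplication by an absolute constant.

## 1 Introduction

A linear programming machine uses kernel expansions whose coefficients have bounded $\ell_1$ norm. The main result of Smola et al. [2000], their Theorem 21.11, estimates how well such functions can be covered on a sample. Its proof writes the class as the image of a ball under a diagonal operator followed by an evaluation operator. We retain this elementary factorization. What we simplify is the estimate for the evaluation operator, the Maurey–Carl inequality [Carl, 1985]: for an operator $S$ from a Hilbert space into $\ell_\infty^M$,

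$$\epsilon_n(S)\le C\|S\|\,\rho(n,M),\qquad \rho(n,M):=\left(\frac{\log(1+M/\log n)}{\log n}\right)^{1/2}. \tag{1}$$

Several routes to (1) are known. It follows from the Gelfand number estimate of Carl and Pajor [1988] and Carl's inequality between widths and entropy numbers. Williamson et al. [2000] gave a proof with explicit constants. The dual Sudakov inequality, applied directly, gives $\log(2M)$ in the numerator, and needs a further argument to reach (1). Temlyakov [2020] combines greedy approximation with the entropy duality theorem of Bourgain, Pajor, Szarek and Tomczak-Jaegermann. Attias and Kontorovich [2021] combine Maurey's sampling method with the duality theorem of Artstein, Milman and Szarek.

The closest predecessor of our argument is due to Zhang [2002, Theorem 4]. He discretizes the function values and uses a perceptron mistake bound to build a cover from integer combinations of the data. This gives $\log\mathcal N(\epsilon)=O(\epsilon^{-2}\log(M/\epsilon))$, which is weaker than (1). At $\log n=M$, for example, it yields a radius of order $\sqrt{(\log M)/M}$ instead of $1/\sqrt M$. We keep his idea of using integer combinations, but select them by a single minimization, without discretizing the values. This shortens the argument and removes the loss.

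Section 2 states the covering result, and Section 3 sets up the kernel class and states the theorem. The first appendix deals with the correction. The second contains the two main proofs, which use neither the first appendix nor any of the cited results.

## 2 A Tool from Hilbert Space

All spaces are real. Logarithms are to base 2; natural logarithms would only make $\rho$ larger.

**Definition 1 (Entropy numbers).** For a subset $K$ of a normed space, $\epsilon_n(K)$ is the infimum of the radii $r$ for which $n$ closed balls of radius $r$, centred anywhere in the space, cover $K$. For an operator $T$ whose domain has unit ball $U$, put $\epsilon_n(T):=\epsilon_n(TU)$.

**Proposition 2 (The Maurey–Carl inequality).** *Let $v_1,\dots,v_M$ belong to the unit ball $U$ of a Hilbert space $H$, and let $n\ge2$. There is a set $Y\subset H$ of at most $n$ points such that for each $w\in U$ some $y\in Y$ satisfies*

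$$|\langle w-y,v_i\rangle|\le\sqrt{12}\,\rho(n,M)\qquad(i=1,\dots,M).$$

Taking the $v_i$ to represent the coordinates of $S/\|S\|$ gives (1) with $C=\sqrt{12}$. For vector valued functions we use the space $\ell_\infty^m(\ell_1^d)$ of $m\times d$ arrays $g$ with norm $\max_i\sum_j|g_{ij}|$. Adding $d$ coordinate errors shows that every operator $S:H\to\ell_\infty^m(\ell_1^d)$ satisfies

$$\epsilon_n(S)\le c\|S\|\,\rho(n,dm),\qquad c:=\sqrt{12}\,d. \tag{2}$$

Thus $c$ is an explicit value for the constant $c(d)$ of Corollary 21.5 in [Smola et al., 2000], the constant in terms of which their theorem is stated.

## 3 Convex Combinations of Kernels

### 3.1 The Kernel Class

The setting is that of Smola et al. [2000, Section 21.4]. Let $k$ be a nonzero kernel on a set $\mathcal X$ with a pointwise expansion

$$k(x,x')=\sum_s\lambda_s\psi_s(x)\psi_s(x'),\qquad \sum_s|\lambda_s|<\infty,\qquad |\psi_s(x)|\le C_k.$$

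The $\lambda_s$ may have either sign. For $\Lambda>0$ let

$$\mathrm{co}_\Lambda F:=\Big\{\sum_l\alpha_l\,k(\xi_l,\cdot)\ \Big|\ \xi_l\in\mathcal X,\ \alpha_l\in\mathbb R^d,\ \sum_{l,j}|\alpha_{lj}|\le\Lambda\Big\}.$$

Fix any sample $X=(x_1,\dots,x_m)$ and write $f(X):=(f_j(x_i))_{i,j}$. By $\epsilon_n(\mathrm{co}_\Lambda F)$ we mean the entropy number of $\{f(X):f\in\mathrm{co}_\Lambda F\}$ in $\ell_\infty^m(\ell_1^d)$.

### 3.2 Scaling and Evaluation

Choose a bounded positive sequence $(a_s)$ for which

$$R_A:=C_k\big\|(\sqrt{|\lambda_s|}/a_s)_s\big\|_{\ell_2}<\infty,$$

and let $A:=\mathrm{diag}(R_Aa_s)$. (For an unbounded sequence the bounds below are infinite.) Let $H$ be the Hilbert sum of $d$ copies of $\ell_2$, with unit ball $U$, and let $A_d$ act as $A$ on each copy. For $w=(w_1,\dots,w_d)\in H$ put $\|w\|_*:=\sum_j\|w_j\|$, so that $\|w\|\le\|w\|_*\le\sqrt d\,\|w\|$.

The rescaled feature vector

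$$u(x):=\Big(\frac{\sqrt{|\lambda_s|}\,\psi_s(x)}{R_Aa_s}\Big)_s$$

has norm at most 1. Let $v_{ij}\in U$ have $u(x_i)$ in block $j$ and zero elsewhere. Define $S:H\to\ell_\infty^m(\ell_1^d)$ by $(Sw)_{ij}:=\langle w,v_{ij}\rangle$. Since $|(Sw)_{ij}|\le\|w_j\|$,

$$\|Sw\|\le\|w\|_*\le\sqrt d\,\|w\|. \tag{3}$$

With $J:=\mathrm{diag}(\operatorname{sgn}\lambda_s)$, the expansion of the kernel reads $k(\xi,x)=\langle A^2Ju(\xi),u(x)\rangle$. Given $f=\sum_l\alpha_lk(\xi_l,\cdot)$ in the class, set $w_j:=\Lambda^{-1}\sum_l\alpha_{lj}Ju(\xi_l)$. Then

$$f(X)=\Lambda SA_d^2w,\qquad \|w\|\le\|w\|_*\le1. \tag{4}$$

This is the factorization of Smola et al.

### 3.3 The Entropy Bounds

**Theorem 3 (Linear programming machines).** *For all integers $n\ge2$ and $t\ge1$, with $c$ as in (2),*

$$\epsilon_n(\mathrm{co}_\Lambda F)\le c\Lambda\|A_d\|^2\rho(n,dm), \tag{5}$$

$$\epsilon_t(\mathrm{co}_\Lambda F)\le\sqrt d\,\Lambda\,\epsilon_t(A_d^2), \tag{6}$$

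$$\epsilon_{nt}(\mathrm{co}_\Lambda F)\le c\Lambda\,\rho(n,dm)\,\epsilon_t(A_d^2). \tag{7}$$

*In the metric of $\ell_\infty^m(\ell_2^d)$ the same bounds hold, and the factor $\sqrt d$ in (6) can be omitted.*

Inequalities (5) and (7) are (21.32) and (21.34) of [Smola et al., 2000]. Their (21.33) is (6) without the factor $\sqrt d$. We therefore recover it exactly when $d=1$, and for every $d$ if outputs are compared in the Euclidean norm. In the $\ell_1^d$ norm which they use, it is false. Section 5 gives a counterexample, and also shows that $\sqrt d$ can be replaced by $\min(\sqrt d,6)$.

## 4 Discussion

The cover in Proposition 2 is explicit. It consists of the vectors $\delta\sum_i z_iv_i$ with $z\in\mathbb Z^M$ and $\|z\|_1\le\delta^{-2}$, where $\delta$ is the desired accuracy. These vectors need not be close to $w$ in norm. It is enough that the residual have small inner product with each $v_i$, and this is what minimizing an $\ell_1$-penalized squared distance guarantees. No random sampling, Gaussian measure, width estimate or duality theorem is needed. The ranges $\log n\le M$ and $\log n>M$ do not have to be separated either.

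The ingredients are familiar. The minimality condition is a lattice version of the optimality condition for the lasso [Tibshirani, 1996]. The underlying decrease in squared distance also drives perceptron arguments and the weak regularity lemma of Frieze and Kannan [1999]. Counting lattice points with a generating function is standard. Our contribution is the observation that together they give the full inequality (1).

## 5 Appendix: A Remark on the Output Dimension

**A factor in (6) is necessary.** The proof in [Smola et al., 2000] takes $\|S\|$ to be 1, but the bound $\sqrt d$ in (3) can be attained. The following example shows that the conclusion is affected too.

Let $d=2$, $\Lambda=1$ and $k\equiv1$ on $[0,1]$. Use the Walsh functions as the $\psi_s$, so that $C_k=1$, $\lambda_1=1$, and all other eigenvalues vanish. Take $a_s=4^{1-s}$, which gives $R_A=1$.

The class contains the four constant functions $(\pm1,0)$ and $(0,\pm1)$, whose mutual distances are 2. In a cover by three balls, two of them share a ball. Hence $\epsilon_3(\mathrm{co}_1F)\ge1$.

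For a point of $A_2^2U$, the first coordinates of the two blocks form a point of the unit disc, and the remaining coordinates have norm at most $1/16$. The disc is covered by three discs of radius $\sqrt3/2$, centred at the midpoints of the sides of an inscribed equilateral triangle. Therefore

$$\epsilon_3(A_2^2)\le\sqrt{3/4+1/256}<1\le\epsilon_3(\mathrm{co}_1F).$$

**An absolute factor suffices.** For all $d$ and $t$,

$$\epsilon_t(\mathrm{co}_\Lambda F)\le6\Lambda\,\epsilon_t(A_d^2). \tag{8}$$

This follows from the volume argument for diagonal operators of Gordon, König and Schütt [1987], which we reproduce. Write $D:=A_d^2=\mathrm{diag}(\sigma_\nu)$ and $B:=\{w:\|w\|_*\le1\}$, and let $r>\epsilon_t(D)$. By (3) and (4) it is enough to cover $DB$ by $t$ balls of radius $6r$ in the norm $\|\cdot\|_*$. Note that this norm is monotone in the absolute values of the coordinates.

For any finite set $I$ of coordinates, project a cover of $DU$ by $t$ Hilbert balls of radius $r$ onto $\mathbb R^I$. Comparing volumes gives $\prod_{\nu\in I}(\sigma_\nu/r)\le t$. In particular, $I:=\{\nu:\sigma_\nu>2r\}$ is finite. Put $B_I:=B\cap\mathbb R^I$. Deleting the coordinates outside $I$ moves each point of $DB$ by at most $2r$, to a point of $DB_I$. If $I$ is empty we are done.

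Otherwise, suppose that $N$ points of $DB_I$ have mutual distances greater than $4r$. The translates of $2rB_I$ by these points are disjoint and lie in $DB_I+2rB_I\subset2DB_I$. Thus $N\le\prod_{\nu\in I}(\sigma_\nu/r)\le t$. A maximal such family is a $4r$-cover of $DB_I$, and hence a $6r$-cover of $DB$. This proves (8).

## 6 Appendix: Proofs

**Proof (Proposition 2).** Put

$$L:=\log n,\qquad q:=(1+6M/L)^{-1},\qquad \delta:=\sqrt{(2/L)\log(1/q)}.$$

Since $1+6x\le(1+x)^6$ for $x\ge0$, we have $\delta\le\sqrt{12}\,\rho(n,M)$. For $z\in\mathbb Z^M$ let $y_z:=\delta\sum_iz_iv_i$, and let $Y:=\{y_z:\|z\|_1\le\delta^{-2}\}$.

Given $w\in U$, choose $z\in\mathbb Z^M$ to minimize

$$E(z):=\|w-y_z\|^2+\delta^2\|z\|_1.$$

A minimizer exists because only finitely many $z$ satisfy $E(z)\le E(0)$. From $\delta^2\|z\|_1\le E(0)\le1$ we get $y_z\in Y$. Changing the $i$-th coordinate of $z$ by $\pm1$ gives

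$$0\le E(z\pm e_i)-E(z)\le\mp2\delta\langle w-y_z,v_i\rangle+2\delta^2.$$

Hence $|\langle w-y_z,v_i\rangle|\le\delta$ for every $i$.

To count $Y$, observe that each $z$ with $\|z\|_1\le\delta^{-2}$ contributes at least 1 to the following sum:

$$|Y|\le\sum_{z\in\mathbb Z^M}q^{\|z\|_1-1/\delta^2}
=2^{L/2}\Big(\frac{1+q}{1-q}\Big)^M
=2^{L/2}\Big(1+\frac{L}{3M}\Big)^M
\le2^{L/2}e^{L/3}\le n.$$

The last step uses $e^2<8$. ∎

**Proof (Theorem 3).** Let $r>\epsilon_t(A_d^2)$, and cover $A_d^2U$ by $t$ balls of radius $r$. By (4), each $f\in\mathrm{co}_\Lambda F$ satisfies

$$f(X)=\Lambda S(b+rw')$$

for one of the $t$ centres $b$ and some $w'\in U$. By (3), the point $\Lambda Sb$ is within $\sqrt d\,\Lambda r$ of $f(X)$. Letting $r\downarrow\epsilon_t(A_d^2)$ gives (6).

Now take $Y$ from Proposition 2 for the $dm$ vectors $v_{ij}$, and let $y\in Y$ correspond to $w'$. Then

$$\|f(X)-\Lambda S(b+ry)\|=\Lambda r\max_i\sum_{j=1}^d|\langle w'-y,v_{ij}\rangle|\le c\Lambda r\,\rho(n,dm).$$

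There are at most $nt$ pairs $(b,y)$, so (7) follows in the same way. Inequality (5) is the case $t=1$, because $\epsilon_1(A_d^2)\le\|A_d\|^2$.

Finally, passing to $\ell_\infty^m(\ell_2^d)$ does not increase distances. In that norm $|(Sw')_{ij}|\le\|w'_j\|$ gives $\|Sw'\|\le1$, which removes the factor $\sqrt d$ from (6). ∎
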